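\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Number of Exact and Inexact Weighted Sum Solves Needed in Convex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

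\begin{abstract}
The maximum of $m$ convex objectives is often minimized by solving a sequence of weighted sum problems. For large $m$, the classical error bound after $T$ solves is of order $T^{-1/2}$, and it is optimal if only the range of the objectives is bounded. We show that for convex objectives that are Lipschitz continuous in the Euclidean norm, on a bounded domain, the optimal error is $1/T$ up to logarithmic factors. No smoothness or strong convexity is needed, and solver errors do not accumulate. The same method, which is not told the norm, attains the optimal rate $T^{-1+|1/p-1/2|}$ in every $\ell_p$. For an arbitrary norm, a factorization constant governs both the upper and the lower bound. For the subproblem of the multiobjective proximal gradient method, with step size $\beta$, Lipschitz constant $G$ and solver tolerance $\alpha$, the optimal error is $\beta G^2/T^3+G\sqrt{\alpha\beta}/T+\alpha$, again up to logarithmic factors. The proofs rest on the fact that the cost caused by the nonlinearity of an objective is repaid by its gain in Jensen's inequality.
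\end{abstract}

\section{Introduction}
This paper concerns the convex multiobjective problem
\begin{equation}\label{MOP}
\min_{u\in\R^n}\ F(u)=\phi(u)+h(u)\boldsymbol 1,\tag{MOP}
\end{equation}
where $\phi=(\phi_1,\dots,\phi_m)$ and $m\ge2$. Every $\phi_i:\R^n\to\R$ is convex and $G$-Lipschitz continuous for a norm $\norm\cdot$. The shared term $h$ is closed, proper and convex. It either has a domain of diameter at most $D$ or is strongly convex. Nothing is assumed to be differentiable.

Two standard scalarizations of \eqref{MOP} are the Chebyshev problem and the weighted sum problem,
\begin{align}
\Phi^\star&:=\min_u\Bigl\{\Phi_p(u):=\max_{i}\phi_i(u)+h(u)\Bigr\},\tag{P}\label{P}\\
\Phi_d(\lambda)&:=\min_u\Bigl\{\Phi(u,\lambda):=\inner{\lambda}{\phi(u)}+h(u)\Bigr\},\tag{WS}\label{WS}
\end{align}
where $\lambda$ lies in the unit simplex \citep{Miettinen1999}. A reference point can be absorbed into $\phi$, so \eqref{P} lets the user say which weak Pareto point is wanted. Problem \eqref{WS} is usually easier, because it preserves structure such as separability, but the right weights are unknown. Suppose that a solver $\mathcal A$ returns, for any $\lambda$, a point $u$ with
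\begin{equation}\label{eq:solver}
\Phi(u,\lambda)\le\Phi_d(\lambda)+\alpha .
\end{equation}
How many calls to $\mathcal A$ does it take to solve \eqref{P}?

The classical answer comes from Lagrangian decomposition. Multiplicative weights give the error $\mathcal O(GD\sqrt{\ln m/T})+\alpha$ after $T$ calls \citep{PST1995,AHK2012}. The exponent $1/2$ cannot be improved when only the range of the objectives is bounded \citep{KleinYoung2015}. Cutting plane methods converge linearly, but their bounds are proportional to $m$ at best \citep{NOR2010}.

The question also arises at each iteration of the multiobjective proximal gradient method of \citet{TFY2019}. For objectives $f_i+g_i+h_0$ and an iterate $x$, its subproblem is \eqref{P} with
\begin{equation}\label{eq:prox}
\phi_i(u)=\inner{\nabla f_i(x)}{u-x}+g_i(u)-g_i(x),\qquad
h(u)=h_0(u)-h_0(x)+\frac1{2\beta}\norm{u-x}_2^2 .
\end{equation}
\citet{FanTangYang2026}, whose work is our starting point, observe that even the weighted sums of \eqref{eq:prox} can usually be solved only inexactly. They realize \eqref{eq:solver} by ADMM and obtain the rate $\mathcal O(1/T)$ for a projected gradient method on $\Phi_d$ with adaptively tightened tolerances. With a fixed tolerance, their estimates show that $\mathcal A$ is an inexact oracle in the sense of \citet{DGN2014}. Up to $\ln m$, accelerated and intermediate gradient methods for such oracles give the error $\beta G^2/T^2+G\sqrt{\alpha\beta/T}+\alpha$ \citep{DGN2013}. For general inexact oracles, acceleration necessarily accumulates errors \citep{DGN2014}.

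Two recent lines of work beat classical rates on the simplex. \citet{Bullins2026}, \citet{MRG2026}, \citet{MRBGM2026} and \citet{Loginov2026} obtain the rates $1/T$ and $1/T^3$ on the $\ell_1$ ball for functions that are, respectively, Lipschitz and smooth in the Euclidean norm. The Euclidean constants of $\Phi_d$, however, can be of order $\sqrt m\,GD$ and $m\beta G^2$. If the objectives are affine with known coefficients and the norm is Euclidean, the Steiner point argument of these works can be run on the convex hull of the coefficient vectors, and we do not regard the exact rates in that case as new. Nonlinear objectives offer no such fixed geometry. \citet{KOS2026} solve ball--simplex matrix games with $\tO(\epsilon^{-2/3})$ matrix--vector products, which is optimal \citep{KS2026,WuFang2026}. Their method learns the payoff matrix and so also relies on linearity.

Our results are the following. Here $\tO$ hides powers of logarithms of $m$ and of $T$ or the relative accuracy. The dimension $n$ does not enter.

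(1) For every norm, $T$ calls suffice to reach the duality gap $\tO(GD\,\Gamma_T/T)+\alpha$, where $\Gamma_T\le\sqrt T$ is a factorization constant of the norm (Theorem~\ref{thm:convex}). The method does not need to know the norm. In the Euclidean case $\Gamma_T=1$, so the number of calls for accuracy $\epsilon$ falls from $\tO((GD/\epsilon)^2)$ to $\tO(GD/\epsilon)$. In $\ell_p$ the rate is $T^{-1+|1/p-1/2|}$.

(2) Up to logarithms, these rates are optimal in every $\ell_p$, also among randomized methods (Theorem~\ref{thm:lp}). For an arbitrary norm, if $\mathcal E_k$ denotes the optimal error after $k$ calls, then $\max_{k\le T}k\,\mathcal E_k$ equals $GD\,\Gamma_T$ up to logarithms (Theorem~\ref{thm:norm}). The hard instances are affine. In this sense nonlinear objectives cost no more than affine ones.

(3) For the proximal subproblem \eqref{eq:prox} we find the whole tradeoff between the number of solves and their accuracy. Up to logarithms, the optimal error is
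\[
\frac{\beta G^2}{T^3}+\frac{G\sqrt{\alpha\beta}}{T}+\alpha
\]
(Theorems~\ref{thm:strong} and~\ref{thm:stronglow}). For example, if the tolerance is a small constant times the target $\epsilon$, then $\tO(\epsilon^{-1/2})$ calls suffice, whereas the inexact oracle bound above gives $\tO(\epsilon^{-1})$.

The lower bounds apply when $m$ is at least a constant multiple of $T$, and so is $n$ in the $\ell_p$ and proximal cases. All results count calls. The constants are large, and we make no claim about practical speed.

Sect.~\ref{sec:pre} fixes the model and collects auxiliary facts. Sect.~\ref{sec:nonlin} measures the effect of nonlinearity. The method is described in Sect.~\ref{sec:method} and its rates are proved in Sect.~\ref{sec:conv}. Sect.~\ref{sec:lower} contains the lower bounds, and Sect.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, $|\cdot|$ for the Euclidean norm, $\norm\cdot_*$ for the dual of $\norm\cdot$, and $\preceq$ for the semidefinite order. The letters $c$ and $C$ in bounds denote positive absolute constants. A point $u$ satisfying \eqref{eq:solver} is an \emph{$\alpha$-solution for $\lambda$}. Since $\Phi_d(\lambda)\le\Phi^\star\le\Phi_p(u)$, the \emph{duality gap} $\Phi_p(u)-\Phi_d(\lambda)$ bounds the errors of both $u$ and $\lambda$.

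\begin{definition}\label{def:method}
A \emph{weighted sum method} may call $\mathcal A$ at any $\lambda\in\Delta_m$, and may evaluate $\phi$ and $h$ at convex combinations of the points returned so far. It has no other access to the instance. It may be randomized. If it outputs $\hat u\in\R^n$, its error is $\E\,\Phi_p(\hat u)-\Phi^\star$.
\end{definition}

Our methods are deterministic, and our upper bounds hold for the total number of calls and evaluations, up to a constant factor. The geometry enters through the following quantity.

\begin{definition}
For a real matrix $B$, let $\gamma_2(B)$ be the least value of $\max_j|p_j|\cdot\max_t|q_t|$ over all representations $B_{jt}=\inner{p_j}{q_t}$ by Euclidean vectors. Let $\Gamma_T$ be the supremum of $\gamma_2\bigl((\inner{\zeta_j}{v_t})_{j,t}\bigr)$ over $T$ vectors with $\norm{v_t}\le1$ and finitely many vectors with $\norm{\zeta_j}_*\le1$.
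\end{definition}

Clearly $1\le\Gamma_1\le\Gamma_2\le\cdots$. We use two known facts.

\begin{proposition}\label{prop:known}
{\rm(i)} $\Gamma_T\le\sqrt T$ for every norm, and $\Gamma_T\le T^{|1/p-1/2|}$ for the $\ell_p$ norm, $1\le p\le\infty$.

{\rm(ii)} A matrix $B$ of rank $k\ge1$ has, for some $N$, an $N\times N$ submatrix $B'$ with $|\det B'|^{1/N}\ge c\,\gamma_2(B)/\ln(2k)$.
\end{proposition}

For (i), restrict the $\zeta_j$ to the span of the $v_t$. This bounds $\gamma_2$ by the Banach--Mazur distance of the span from Euclidean space. That distance is at most $\sqrt T$ by John's theorem, and at most $T^{|1/p-1/2|}$ in $\ell_p$ by \citet{Lewis1978}. Part (ii) is due to \citet{MNT2020}.

In Sects.~\ref{sec:pre}--\ref{sec:conv}, $T=2^L$ with an integer $L\ge5$. We set
\begin{equation}\label{eq:par}
\Lambda=\ln(mT)>4,\qquad \theta=\frac1{10\sqrt\Lambda},\qquad \tau=\frac\theta{48},\qquad \eta=\theta\tau=\frac1{4800\Lambda},
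\end{equation}
and $\vartheta(s)=s\ln s+2\Lambda s+e^{-\Lambda}$. As $s\ln s+\Lambda s\ge-e^{-\Lambda-1}$, we have
\begin{equation}\label{eq:vartheta}
\Lambda s\le\vartheta(s)\le2\Lambda s+e^{-\Lambda}\qquad(0\le s\le1).
\end{equation}
The first lemma is the usual stability estimate for a weighted entropy.

\begin{lemma}\label{lem:entropy}
Let $\Psi(\lambda)=f(\lambda)-\sum_i\sigma_i\vartheta(\lambda_i)$, where $f$ is concave and Lipschitz on $\Delta_m$ and $\sigma_i>0$. Let $\lambda^*$ be the maximizer of $\Psi$ on $\Delta_m$. Then for all $x\in\R^m$ and $\lambda\in\Delta_m$,
\[
\Psi(\lambda)+\inner x\lambda\le\Psi(\lambda^*)+\sum_i\sigma_i\lambda_i^*\bigl(e^{x_i/\sigma_i}-1\bigr).
\]
\end{lemma}
\begin{proof}
The maximizer is unique, and it is positive because $\vartheta'(0+)=-\infty$. Its optimality condition gives
$\Psi(\lambda)\le\Psi(\lambda^*)-\sum_i\sigma_i\bigl(\lambda_i\ln(\lambda_i/\lambda_i^*)-\lambda_i+\lambda_i^*\bigr)$.
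Add $\inner x\lambda$ and maximize each term on the right over $\lambda_i\ge0$.
\end{proof}

The second lemma says that the freedom to rescale a function by a constant factor absorbs a small shift of a Gaussian argument. The likelihood ratio estimate in its proof is familiar from differential privacy \citep{DworkRoth2014}.

\begin{lemma}\label{lem:gauss}
Let $\chi$ be a standard Gaussian vector, let $|w|\le\theta$, and let $f$ be measurable with $\sup f-\inf f\le\omega$. Then
\[
\E\min_{k\in\{3/4,\,5/4\}}k\,f(\chi+kw)\le\E f(\chi)+2\omega e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Put $k_1=3/4$, $k_2=5/4$, $s_j=k_j|w|$ and $R_j=\exp(k_j\inner w\chi-s_j^2/2)$. All real $a,b$ satisfy $\min\{a,b\}\le a_+-b_-$, where $a_+$ and $b_-$ are the positive and negative parts. By a change of measure, the left side minus $\E f(\chi)$ is therefore at most
\[
\E\bigl[(k_1R_1-1)f_+(\chi)\bigr]+\E\bigl[(1-k_2R_2)f_-(\chi)\bigr].
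\]
Both factors in parentheses have negative mean. Hence replacing $f_\pm$ by $f_\pm-\inf f_\pm\in[0,\omega]$ does not decrease this sum. As $\ln(4/3)>\ln(5/4)>1/5$, the sum is at most
\[
\omega\,\E\bigl[R_1\mathbf 1_{\{\ln R_1>1/5\}}\bigr]+\omega\,\mathbb P(\ln R_2<-1/5)
=\omega\sum_{j=1}^2\mathbb P\bigl(s_j\chi_1+s_j^2/2>1/5\bigr).
\]
Since $s_j\le1/(8\sqrt\Lambda)$ and $\Lambda>4$, each of the last events implies $\chi_1>\sqrt{2\Lambda}$. This has probability at most $e^{-\Lambda}$.
\end{proof}

\section{Nonlinearity analysis}\label{sec:nonlin}
This section encloses the increments of the objective vectors in an increasing family of ellipsoids. The width of the ellipsoids in coordinate $i$ will be controlled by the gap in Jensen's inequality for $\phi_i$. We first specify the sequences to which this applies.

\begin{definition}\label{def:seq}
Let $r>0$. An \emph{$r$-sequence} consists of points $u^0,\dots,u^T\in\dom h$ and a label, \emph{accepted} or \emph{rejected}, for each round $t\in[T]$, such that $\norm{u^t-u^{t-1}}\le r$ in every accepted round. Its weights are $a_0=0$ and
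\[
\bar a_t=\min\{1,\,2a_{t-1}+1/T\},\qquad
a_t=\begin{cases}\bar a_t&\text{if $t$ is accepted},\\0&\text{otherwise},\end{cases}\qquad
b_t=\min\{a_t,2a_{t-1}\}.
\]
With $A_t=\sum_{s\le t}a_s$ and $\bar u^t=A_t^{-1}\sum_{s\le t}a_su^s$, its increments and its Jensen gaps are
\[
y^t=b_t\bigl(\phi(u^t)-\phi(u^{t-1})\bigr),\qquad
J^t=\sum_{s\le t}a_s\phi(u^s)-A_t\phi(\bar u^t),
\]
where $J^t=0$ if $A_t=0$.
\end{definition}

Rejections are needed only for the proximal subproblem. Note that $b_1=0$, $0\le a_t-b_t\le1/T$ and $|y_i^t|\le Gr$. By convexity, $J_i^t$ is nonnegative and nondecreasing in $t$. The next lemma is the key observation: the increments of $\phi_i$ are those of a linear function, up to a residual controlled by $J_i^t$.

\begin{lemma}\label{lem:jensen}
For every $r$-sequence, $i\in[m]$ and $t\in[T]$, there is $\zeta$ with $\norm\zeta_*\le G$ and
\[
\sum_{s=1}^t\Bigl(y_i^s-\inner\zeta{b_s(u^s-u^{s-1})}\Bigr)^2\le6Gr\,J_i^t .
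\]
\end{lemma}
\begin{proof}
If $A_t=0$, all terms vanish. Otherwise take $\zeta\in\partial\phi_i(\bar u^t)$ and put
$\delta_s=\phi_i(u^s)-\phi_i(\bar u^t)-\inner\zeta{u^s-\bar u^t}\ge0$.
Then $\sum_{s\le t}a_s\delta_s=J_i^t$, and the $s$th residual equals $b_s(\delta_s-\delta_{s-1})$. Its absolute value is at most $2Gr$ by Lipschitz continuity. It is also at most $a_s\delta_s+2a_{s-1}\delta_{s-1}$. Multiply the two bounds and sum over $s$.
\end{proof}

Lemma~\ref{lem:jensen} provides a factorization in hindsight, but the method needs one as the rounds unfold. Online factorization with a polylogarithmic loss against $\gamma_2$ is due to \citet{NTU2026}. We give a short construction of the form needed here. It combines exponential weights with the matrix square root of \citet{DHS2011}. For positive definite $M$ and $W$, let
\begin{equation}\label{eq:mean}
S(M,W)=W^{-1/2}(W^{1/2}MW^{1/2})^{1/2}W^{-1/2}=M^{1/2}(M^{1/2}WM^{1/2})^{-1/2}M^{1/2}.
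\end{equation}
Both expressions give the unique positive definite solution of $SWS=M$. The square root is operator monotone, so $S$ is nondecreasing in $M$ and nonincreasing in $W$.

\begin{algorithm}[htbp]
\caption{Online enclosing ellipsoids}\label{alg:ell}
\begin{algorithmic}
\STATE Set $M=T^{-2}I$, $W=I$ and $E=T^{-1}I$ in $\R^{N\times N}$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x=x^t\in\R^N$.
\WHILE{$x^\top E^{-1}x>1$}
\STATE Write $S_s=S(M+sxx^\top,W)$. Find the least $s>0$ for which $x^\top S_s^{-1}x=1$ or $\max_j(S_s-S_0)_{jj}=1$, and put $Z=S_s-S_0$.
\STATE Set $M\leftarrow M+sxx^\top$, $E\leftarrow E+Z$ and $W_{jj}\leftarrow W_{jj}(1+Z_{jj}/8)$ for $j\in[N]$.
\ENDWHILE
\STATE Output $E_t=E$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ell}
Suppose that the matrix with columns $x^1,\dots,x^T$ has $\gamma_2\le1$. Then Algorithm~\ref{alg:ell} terminates, $\tr W<3N/2$ throughout, and
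\[
E_1\preceq\dots\preceq E_T,\qquad x^t(x^t)^\top\preceq E_t,\qquad (E_t)_{jj}\le9\ln(2N).
\]
Moreover, $(E_t)_{jj}=1/T$ if $x_j^1=\dots=x_j^t=0$.
\end{lemma}
\begin{proof}
By the monotonicity of $S$, every $Z$ is positive semidefinite and the relation $S(M,W)\preceq E$ is preserved. At the start of a pass of the while loop we thus have $x^\top S_0^{-1}x>1$. Since $\tr S_s\to\infty$ as $s\to\infty$, the required $s$ exists by continuity.

Consider
\[
f=\tr\bigl(WS(M,W)\bigr)=\tr\bigl[(W^{1/2}MW^{1/2})^{1/2}\bigr]=\tr\bigl[(M^{1/2}WM^{1/2})^{1/2}\bigr].
\]
Initially $f=N/T$. The update of $M$ raises $f$ by $\tr(WZ)$, and the update of $W$ does not lower it. The derivative of $\tr(WS_s)$ is $\frac12x^\top S_s^{-1}x$, which is at least $\frac12$ up to the chosen $s$. Hence $s\le2\tr(WZ)$. Let $\Pi$ and $\bar s$ be the sums of $\tr(WZ)$ and of $s$ over all passes so far, with $W$ taken before its update. Then
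\[
f\ge N/T+\Pi,\qquad \bar s\le2\Pi,\qquad \tr W=N+\Pi/8 .
\]
Write $M=T^{-2}I+\sum_ts_tx^t(x^t)^\top$ with $\sum_ts_t=\bar s$, and $x_j^t=\inner{p_j}{q_t}$ with $|p_j|,|q_t|\le1$. Then $f$ is the nuclear norm of the block matrix $[\,T^{-1}W^{1/2}\ \ X\,]$, where $X_{jt}=\inner{\sqrt{W_{jj}}\,p_j}{\sqrt{s_t}\,q_t}$. The nuclear norm of a product is at most the product of the Frobenius norms. Since $W\succeq I$, it follows that $f\le T^{-1}\tr W+\sqrt{\bar s\tr W}$. Combining these relations gives
\[
\tfrac78\Pi\le\sqrt{2\Pi(N+\Pi/8)} .
\]
Thus $\Pi<4N$ and $\tr W<3N/2$. As $1+s/8\ge(9/8)^s$ on $[0,1]$, we obtain
\[
E_{jj}\le\frac1T+\frac{\ln W_{jj}}{\ln(9/8)}\le9\ln(2N).
\]
A pass with $x^\top S_s^{-1}x=1$ ends the while loop, because the new $E$ dominates $S_s$. Every other pass raises $\tr E$ by at least one. So the loop ends, and then $xx^\top\preceq E$. Finally, as long as coordinate $j$ of all inputs is zero, it forms an unchanged diagonal block of $M$ and $W$, and $Z_{jj}=0$.
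\end{proof}

We now combine the two lemmas. Put
\[
Q=1296\,(L+1)^2\ln\bigl(2m(L+1)\bigr)\le C\Lambda^3 .
\]

\begin{proposition}\label{prop:cov}
Let $U\ge QGr\,\Gamma_T$. For every $r$-sequence there are $m\times m$ matrices $0=\Sigma_0\preceq\Sigma_1\preceq\dots\preceq\Sigma_T$ such that
\begin{equation}\label{eq:cov}
y^t(y^t)^\top\preceq U^2\Sigma_t,\qquad(\Sigma_t)_{ii}\le\min\{T,\ 1+6J_i^t/U\}.
\end{equation}
The matrix $\Sigma_t$ is computed from $T$, $U$ and $(y^s,J^s)_{s\le t}$ alone.
\end{proposition}
\begin{proof}
Let $K=U/Q\ge Gr\,\Gamma_T$, and define
\[
B_i^t=\min\{T,\ 1+6J_i^t/K\},\qquad l_i(t)=\lceil\log_2B_i^t\rceil\in\{0,\dots,L\}.
\]
Each set $I_{il}=\{t:l_i(t)=l\}$ is an interval. We run Algorithm~\ref{alg:ell} with $N=m(L+1)$ on the vectors
\[
x^t_{(i,l)}=\frac{y_i^t\,\mathbf 1_{\{t\in I_{il}\}}}{2(L+1)2^{l/2}K}.
\]
We first check that their matrix has $\gamma_2\le1$. For each nonempty $I_{il}$, let $\zeta_{il}$ be given by Lemma~\ref{lem:jensen} for the last element $t$ of $I_{il}$. By the definition of $\Gamma_T$, there are vectors with $|p_{il}|\le K$ and $|q_s|\le1$ such that
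$\inner{\zeta_{il}}{b_s(u^s-u^{s-1})}=\inner{p_{il}}{q_s}$ for all $i,l,s$.
Append to $q_s$ the $s$th unit vector of $\R^T$, and call the result $\tilde q_s$. Append to $p_{il}$ the residuals of Lemma~\ref{lem:jensen}, padded with zeros, and call the result $\tilde p_{il}$. Then
\[
y_i^s=\inner{\tilde p_{il}}{\tilde q_s}\quad(s\le t),\qquad|\tilde q_s|^2\le2,\qquad|\tilde p_{il}|^2\le K^2+6KJ_i^t .
\]
The alternative choice $\tilde p_{il}=(0,(y_i^s)_s)$ has squared length at most $TK^2$. Taking the shorter one, we have $|\tilde p_{il}|^2\le K^2B_i^t\le2^lK^2$.

The interval $I_{il}$ is a disjoint union of at most $2(L+1)$ dyadic intervals, and each $s$ lies in $L+1$ dyadic intervals. So $\mathbf 1_{\{s\in I_{il}\}}$ is the inner product of two $0$--$1$ vectors of squared lengths at most $2(L+1)$ and $L+1$. Tensoring them with $\tilde p_{il}$ and $\tilde q_s$ proves that $\gamma_2\le1$.

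Let $R$ be the $m\times N$ matrix whose nonzero entries are $R_{i,(i,l)}=2(L+1)2^{l/2}$, so that $y^t=KRx^t$. For $t\ge1$ put $\Sigma_t=Q^{-2}RE_tR^\top$. Lemma~\ref{lem:ell} gives monotonicity and the first part of \eqref{eq:cov}. The coordinates $(i,l)$ with $l>l_i(t)$ have been zero so far. By the triangle inequality for the norm defined by $E_t$,
\[
\sqrt{(RE_tR^\top)_{ii}}\le2(L+1)\Bigl(3\sqrt{\ln(2N)}\sum_{l\le l_i(t)}2^{l/2}+T^{-1/2}\sum_{l\le L}2^{l/2}\Bigr)
\le36(L+1)\sqrt{B_i^t\ln(2N)} .
\]
Hence $(\Sigma_t)_{ii}\le B_i^t/Q$, which implies the second part.
\end{proof}

\begin{remark}\label{rem:ridge}
For the Euclidean norm, ridge regression gives \eqref{eq:cov} with $U=2Gr$, using also the points $u^s$. Define $\Sigma_t$ by the quadratic form
\[
v^\top\Sigma_tv=\frac2{U^2}\min_\zeta\Bigl\{r^2|\zeta|^2+\sum_{s\le t}\bigl(\inner{y^s}v-\inner\zeta{b_s(u^s-u^{s-1})}\bigr)^2\Bigr\}.
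\]
The minimum is nondecreasing in $t$ and is at least $\inner{y^t}v^2/2$. The diagonal bounds follow by taking $\zeta=0$ or the vector of Lemma~\ref{lem:jensen}.
\end{remark}

\section{The weighted sum method}\label{sec:method}
This section describes the rule that chooses the weights, and then a line search that is used for the proximal subproblem.

\subsection{Choice of the weights}
Fix a scale $U>0$. Along an $r$-sequence define
\begin{gather*}
\ell_t(\lambda)=\frac\eta U\,\Phi(u^t,\lambda),\qquad\sigma_i^t=1+\frac{\tau^2}{\Lambda}(\Sigma_t)_{ii},\\
\Psi_t(\lambda)=\sum_{s=1}^t\Bigl(a_s\ell_s(\lambda)-\frac{b_s}4\bigl|\ell_s(\lambda)-\ell_{s-1}(\lambda)\bigr|\Bigr)-\sum_{i=1}^m\sigma_i^t\,\vartheta(\lambda_i).
\end{gather*}
The absolute values express that the final average may shift some weight between consecutive points. Each $\Psi_t$ is an explicit strictly concave function on $\Delta_m$.

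\begin{algorithm}[htbp]
\caption{Weighted sum method}\label{alg:main}
\begin{algorithmic}
\REQUIRE $T=2^L$, $U>0$ and $u^0\in\dom h$.
\FOR{$t=1,\dots,T$}
\STATE With $\xi\sim\mathcal N(0,\Sigma_{t-1})$, compute
\[
z^t=\E\ \argmax_{\lambda\in\Delta_m}\bigl\{\Psi_{t-1}(\lambda)+\bar a_t\ell_{t-1}(\lambda)+\tau\inner\xi\lambda\bigr\}.
\]
\STATE Obtain a response $u^t\in\dom h$ to $z^t$, and the label of round $t$.
\STATE Evaluate $\phi(u^t)$, $h(u^t)$ and $J^t$, and compute $\Sigma_t$ as in Proposition~\ref{prop:cov}.
\ENDFOR
\STATE Let $\pi$ minimize $\max_i\{\sum_{t=1}^T\pi_tF_i(u^t)-J_i^T/4\}$ subject to $\pi_t\ge a_t/4$ and $\sum_t\pi_t=A_T$.
\RETURN $\hat u=A_T^{-1}\sum_{t=1}^T\pi_tu^t$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The point $z^t$ is the mean of a perturbed leader \citep{KalaiVempala2005}, and a regularized form of the functional Steiner point \citep{Bubeck2020,Sellke2020}. The term $\bar a_t\ell_{t-1}$ is an optimistic prediction \citep{RakhlinSridharan2013}. Second order corrections and coordinatewise entropy weights appear in \citet{SteinhardtLiang2014} and \citet{ChenLuoWei2021}. \citet{Bullins2026} showed that reweighting the rounds in hindsight can avoid the $\sqrt T$ lower bound on regret. What is specific to our method is that the perturbation is learned from the objective values, and that its variance is paid for by the Jensen gaps.
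\end{remark}

The analysis uses the potential
\[
V_t=\E\max_{\lambda\in\Delta_m}\bigl\{\Psi_t(\lambda)+\tau\inner\xi\lambda\bigr\},\qquad\xi\sim\mathcal N(0,\Sigma_t).
\]
The Gaussian vectors are only variables of integration, so the responses do not depend on them. The next lemma shows that the potential grows by the weighted sum value of the round and almost nothing more.

\begin{lemma}\label{lem:step}
Suppose that the responses form an $r$-sequence, $U\ge Gr$, and the nondecreasing matrices $\Sigma_t$ satisfy \eqref{eq:cov}. Then $V_t\le V_{t-1}+a_t\ell_t(z^t)+6\eta/T$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma_{t-1}$, $Z=\Sigma_t-\Sigma_{t-1}$, $\sigma_i=\sigma_i^{t-1}$ and $\Psi^+=\Psi_{t-1}+a_t\ell_{t-1}$. Let $v(\xi)$ and $\lambda(\xi)$ be the maximum and the maximizer of $\Psi^+(\lambda)+\tau\inner\xi\lambda$ on $\Delta_m$. Take independent $\xi\sim\mathcal N(0,\Sigma)$ and $\xi'\sim\mathcal N(0,Z)$, and put $z=\E\lambda(\xi)$. If $a_t>0$, then $z=z^t$. It therefore suffices to prove the claim with $z$ in place of $z^t$. Using $\lambda(\xi)$ as a candidate in $V_{t-1}$ gives
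\begin{equation}\label{eq:hint}
\E v(\xi)\le V_{t-1}+a_t\ell_{t-1}(z).
\end{equation}

Let $d=y^t/U$, so that $|d_i|\le1$. The function $\rho=b_t(\ell_t-\ell_{t-1})$ has the form $\rho(\lambda)=\eta\inner d\lambda+\rho_0$ with a constant $\rho_0$. Its oscillation on $\Delta_m$ is at most $2\eta$. Similarly, $(a_t-b_t)(\ell_t-\ell_{t-1})$ has oscillation at most $2\eta/T$, and is thus bounded above by
\[
\rho_1:=(a_t-b_t)\bigl(\ell_t(z)-\ell_{t-1}(z)\bigr)+2\eta/T .
\]
By \eqref{eq:vartheta}, $(\sigma_i^t-\sigma_i)\vartheta(\lambda_i)\ge\tau^2Z_{ii}\lambda_i$. Hence, for both $k\in\{3/4,5/4\}$,
\begin{equation}\label{eq:kink}
\Psi_t(\lambda)\le\Psi^+(\lambda)+k\rho(\lambda)-\tau^2\sum_iZ_{ii}\lambda_i+\rho_1 .
\end{equation}

Since $dd^\top\preceq\Sigma+Z$, we can write $d=\Sigma^{1/2}w+d'$ with $d'=Z^{1/2}w'$ and $|w|^2+|w'|^2\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:innov}
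(d_i')^2\le Z_{ii},\qquad|d_i'|\le1+\sqrt{\Sigma_{ii}} .
\end{equation}
We treat the part $\Sigma^{1/2}w$ as a shift of the old perturbation. Put
\[
\xi_k=\xi+k\theta\,\Sigma^{1/2}w,\qquad x_i=k\eta d_i'+\tau\xi_i'-\tau^2Z_{ii}.
\]
By \eqref{eq:kink}, $\eta=\theta\tau$ and Lemma~\ref{lem:entropy}, every $\lambda\in\Delta_m$ satisfies
\begin{align}
\Psi_t(\lambda)+\tau\inner{\xi+\xi'}\lambda
&\le\Psi^+(\lambda)+\tau\inner{\xi_k}\lambda+\inner x\lambda+k\rho_0+\rho_1\notag\\
&\le v(\xi_k)+\sum_i\sigma_i\lambda_i(\xi_k)\bigl(e^{x_i/\sigma_i}-1\bigr)+k\rho_0+\rho_1 .\label{eq:exp}
\end{align}
Let $s_i=k\eta d_i'/\sigma_i$. We have $\sigma_i\ge1$ and $\sigma_i\ge2\tau\sqrt{\Sigma_{ii}/\Lambda}$. So \eqref{eq:par} and \eqref{eq:innov} give
\[
|s_i|\le k\eta+\frac{k\theta\sqrt\Lambda}2\le\frac12,\qquad s_i^2\le\frac{\tau^2Z_{ii}}{2\sigma_i^2}.
\]
Consequently,
\[
\E_{\xi'}e^{x_i/\sigma_i}=\exp\Bigl(s_i+\frac{\tau^2Z_{ii}}{2\sigma_i^2}-\frac{\tau^2Z_{ii}}{\sigma_i}\Bigr)\le e^{s_i-s_i^2}\le1+s_i .
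\]
The sum in \eqref{eq:exp} thus has mean at most $k\eta\inner{d'}{\lambda(\xi_k)}$ with respect to $\xi'$. Also, using $\lambda(\xi_k)$ as a candidate in $v(\xi)$, we have
$v(\xi_k)\le v(\xi)+k\eta\inner{\Sigma^{1/2}w}{\lambda(\xi_k)}$. For every $\xi$ we conclude that
\[
\E_{\xi'}\max_{\lambda\in\Delta_m}\bigl\{\Psi_t(\lambda)+\tau\inner{\xi+\xi'}\lambda\bigr\}
\le v(\xi)+\min_{k\in\{3/4,\,5/4\}}k\,\rho\bigl(\lambda(\xi_k)\bigr)+\rho_1 .
\]
Take the mean over $\xi=\Sigma^{1/2}\chi$. Apply Lemma~\ref{lem:gauss} to $f(\chi)=\rho(\lambda(\Sigma^{1/2}\chi))$ with the shift $\theta w$. Since $\rho$ is affine, $\E f(\chi)=\rho(z)$, and so
\[
V_t\le\E v(\xi)+\rho(z)+4\eta e^{-\Lambda}+\rho_1 .
\]
Together with \eqref{eq:hint} and $e^{-\Lambda}\le1/T$, this is the claim.
\end{proof}

\subsection{Line search for the proximal subproblem}
In this subsection the norm is Euclidean and $h$ is $1/\beta$-strongly convex, as in \eqref{eq:prox}. If $v$ is an $\alpha'$-solution for $\lambda$, then strong convexity at the midpoint of $u$ and $v$ gives
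\begin{equation}\label{eq:growth}
\Phi(u,\lambda)\ge\Phi_d(\lambda)-\alpha'+\frac{|u-v|^2}{4\beta}\qquad\text{for all }u;
\end{equation}
see \citet[Section~4.2]{FanTangYang2026}. Instead of answering $z^t$ by $\mathcal A(z^t)$, we search between $z^t$ and the current weights. A long move of the response will then force an increase of $\Phi_d$.

\begin{lemma}\label{lem:ls}
Let $\alpha>0$ and $\lambda,z\in\Delta_m$, and let $v$ be a $3\alpha$-solution for $\lambda$. With $\mathcal O(\ln(2+\beta G^2/\alpha))$ calls and evaluations one can find $\lambda'\in\Delta_m$ and a $3\alpha$-solution $u$ for $\lambda'$ such that
\begin{equation}\label{eq:ls}
\Phi(u,z)\le\Phi(u,\lambda')+\alpha,\qquad
\Phi_d(\lambda')\ge\Phi_d(\lambda)+\frac{|u-v|^2}{4\beta}-6\alpha .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:growth}, the second inequality holds for any $3\alpha$-solution $u$ for $\lambda'$ with $\Phi(u,\lambda)\le\Phi(u,\lambda')$. Let $\psi(u)=\inner{z-\lambda}{\phi(u)}$, which is $2G$-Lipschitz, and let $\lambda_s=\lambda+s(z-\lambda)$. Then $\Phi(u,\lambda_s)=\Phi(u,\lambda)+s\psi(u)$. If $\psi(v)\le0$, return $(\lambda,v)$. If $\psi(\mathcal A(z))\ge0$, return $(z,\mathcal A(z))$.

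Otherwise bisect $[0,1]$ according to the sign of $\psi(\mathcal A(\lambda_s))$, using $v$ at $s=0$. This yields $s_-<s_+$ with $\omega:=s_+-s_-\le\sqrt{\alpha/(4\beta G^2)}$, a $3\alpha$-solution $u_-$ for $\lambda':=\lambda_{s_-}$, and an $\alpha$-solution $u_+$ for $\lambda_{s_+}$, such that $\psi(u_-)\ge0>\psi(u_+)$. For all $u\in\dom h$, \eqref{eq:growth} at $\lambda_{s_+}$ gives
\[
\Phi(u_+,\lambda')-\Phi(u,\lambda')\le2\alpha-\frac{|u-u_+|^2}{4\beta}+2G\omega|u-u_+|\le2\alpha+4\beta G^2\omega^2\le3\alpha .
\]
So every point of the segment $[u_-,u_+]$ is a $3\alpha$-solution for $\lambda'$. By strong convexity, the segment has length at most $2\sqrt{6\alpha\beta}$. A second bisection, which needs only evaluations, finds a point $u$ on it with $0\le\psi(u)\le\alpha$. This point has the required properties.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
Both rates follow from one inequality. It holds however the responses are produced.

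\begin{theorem}\label{thm:basic}
Suppose that the responses in Algorithm~\ref{alg:main} form an $r$-sequence with at most $T/(4(L+1))$ rejected rounds, and that $U\ge QGr\,\Gamma_T$. Then
\[
\Phi_p(\hat u)\le\max_{t\in[T]}\Phi(u^t,z^t)+\frac{16000\,\Lambda^2U}{T}.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:cov} and Lemma~\ref{lem:step} apply. By \eqref{eq:vartheta}, $V_0\le-\Lambda$. Since $\xi$ has mean zero, $V_T\ge\Psi_T(\lambda)$ for every $\lambda\in\Delta_m$. Summing Lemma~\ref{lem:step} and using $6\eta\le1$, we get
\[
\Psi_T(\lambda)\le\sum_ta_t\ell_t(z^t)-\Lambda+1 .
\]
By \eqref{eq:cov} we have $\sigma_i^T\le T$. With \eqref{eq:vartheta} and \eqref{eq:cov} this gives
\[
\sum_i\sigma_i^T\vartheta(\lambda_i)\le2\Lambda+2\tau^2\bigl(1+6\inner{J^T}\lambda/U\bigr)+1 .
\]
Add the two inequalities and multiply by $U/\eta$. As $2\tau^2/\eta=1/24$ and $(\Lambda+2)/\eta+1/24\le8000\Lambda^2$, we obtain, for all $\lambda\in\Delta_m$,
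\begin{multline}\label{eq:regret}
\sum_t\Bigl(a_t\Phi(u^t,\lambda)-\frac{b_t}4\bigl|\Phi(u^t,\lambda)-\Phi(u^{t-1},\lambda)\bigr|\Bigr)-\frac14\inner{J^T}\lambda\\
\le\sum_ta_t\Phi(u^t,z^t)+8000\Lambda^2U .
\end{multline}

For $\nu\in[-1/4,1/4]^T$ put $\pi_t(\nu)=a_t+\nu_tb_t-\nu_{t+1}b_{t+1}$, where the last term is omitted for $t=T$. Since $b_1=0$, the left side of \eqref{eq:regret} equals
\[
\min_\nu\Bigl\{\sum_{t=1}^T\pi_t(\nu)\Phi(u^t,\lambda)-\frac14\inner{J^T}\lambda\Bigr\}.
\]
The expression in braces is affine in $\nu$ and affine in $\lambda$. By the minimax theorem, a single $\nu$ makes it at most the right side of \eqref{eq:regret} for all $\lambda$. Moreover $\sum_t\pi_t(\nu)=A_T$, and $\pi_t(\nu)\ge a_t/4$ because $b_t\le a_t$ and $b_{t+1}\le2a_t$. Hence the value of the linear program in Algorithm~\ref{alg:main} is at most the right side of \eqref{eq:regret}.

After $j$ consecutive accepted rounds, the weight is at least $\min\{1,(2^j-1)/T\}$. So $a_t=1$ unless $t\le L$ or one of the rounds $t-L,\dots,t$ is rejected. Therefore $A_T\ge T-L-T/4\ge T/2$.

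Finally, $A_T\hat u=\sum_t(\pi_t-a_t/4)u^t+(A_T/4)\bar u^T$ with nonnegative coefficients. Convexity of $F_i$ and of $h$ gives
\[
A_TF_i(\hat u)\le\sum_t\Bigl(\pi_t-\frac{a_t}4\Bigr)F_i(u^t)+\frac{A_T}4F_i(\bar u^T)\le\sum_t\pi_tF_i(u^t)-\frac{J_i^T}4 .
\]
Take the maximum over $i$ and divide by $A_T$.
\end{proof}

Our main result follows by letting the solver respond directly.

\begin{theorem}\label{thm:convex}
Let $\norm\cdot$ be any norm, and let $\dom h$ have diameter at most $D$. Run Algorithm~\ref{alg:main} with $U=QGD\,\Gamma_T$, with any output of $\mathcal A$ as $u^0$, with $u^t=\mathcal A(z^t)$, and with all rounds accepted. Let $\hat\lambda$ be the $z^t$ with the largest value $\Phi(u^t,z^t)$. After these $T+1$ calls,
\[
\Phi_p(\hat u)-\Phi_d(\hat\lambda)\le\alpha+C\,\frac{GD\,\Gamma_T\ln^5(mT)}{T}.
\]
In particular, for the $\ell_p$ norm and $\alpha\le\epsilon/2$, the duality gap $\epsilon$ is reached after
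\[
\tO\Bigl(1+(GD/\epsilon)^{1/(1-|1/p-1/2|)}\Bigr)
\]
calls. For $p=2$ this is $\tO(1+GD/\epsilon)$.
\end{theorem}
\begin{proof}
The responses form a $D$-sequence, and $\max_t\Phi(u^t,z^t)\le\Phi_d(\hat\lambda)+\alpha$. Apply Theorem~\ref{thm:basic} and Proposition~\ref{prop:known}(i).
\end{proof}

With the matrices of Remark~\ref{rem:ridge}, the same proof lowers $\ln^5(mT)$ to $\ln^2(mT)$ in the Euclidean case.

\begin{remark}
The norm, $G$ and $D$ need not be known. Given $\epsilon\ge2\alpha$, try $T=32,64,\dots$ with $U=\epsilon T/(32000\Lambda^2)$. Abandon a run if $\tr W$ reaches $3N/2$ in Algorithm~\ref{alg:ell}. Stop when $\Phi_p(\hat u)\le\max_t\Phi(u^t,z^t)+\epsilon/2$, which certifies the gap $\epsilon$. This happens at the latest when $U\ge QGD\,\Gamma_T$ for some norm. Thus one method satisfies Theorem~\ref{thm:convex} for all norms at once.

Computing $z^t$ takes no calls, and $z^t$ may be replaced by a sample mean $\tilde z^t$. Indeed, Theorem~\ref{thm:basic} allows the response $\mathcal A(\tilde z^t)$, and the gap then grows by at most $\max_t\norm{\tilde z^t-z^t}_1\norm{\phi(u^t)}_\infty$.
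\end{remark}

\begin{remark}
Subtract $F_i(x)$ from $\phi_i$ for a given $x\in\dom h$. A point $\hat u$ with error $\epsilon$ then satisfies $F(\hat u)\le F(x)+\epsilon\boldsymbol1$, and no point improves all its objectives by more than $\epsilon$. The theorem also covers Lagrangian relaxation of $\min\{h(u):g_i(u)\le0\ \forall i\}$ with convex Lipschitz $g_i$. If a Lagrange multiplier has $\ell_1$ norm at most $B$, take the objectives $0$ and $2Bg_i$. Then $h(\hat u)$ exceeds the optimum by at most $\epsilon$, and $\max_ig_i(\hat u)\le\epsilon/B$.
\end{remark}

We turn to the proximal subproblem. Long moves are rejected, as in the accelerated level method of \citet{Loginov2026}.

\begin{theorem}\label{thm:strong}
Let the norm be Euclidean, let $h$ be $1/\beta$-strongly convex, and let $\epsilon>0$ and $0\le\alpha\le\epsilon/16$. A deterministic weighted sum method finds $(\hat u,\hat\lambda)$ with $\Phi_p(\hat u)-\Phi_d(\hat\lambda)\le\epsilon$ using
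\[
\tO\biggl(1+\Bigl(\frac{\beta G^2}\epsilon\Bigr)^{1/3}+\frac{G\sqrt{\alpha\beta}}\epsilon\biggr)
\]
calls and evaluations. The hidden factor is polynomial in $\ln m$ and $\ln(2+\beta G^2/\epsilon)$.
\end{theorem}
\begin{proof}
Let $\kappa=\beta G^2/\epsilon$. We may assume $\alpha\ge\epsilon/(16(1+\kappa)^{1/3})$, since raising $\alpha$ to this value preserves \eqref{eq:solver} and the order of the bound. Each line search then costs $\mathcal O(\ln(2+\kappa))$.

To start, let $v=\mathcal A(\lambda)$ for any $\lambda$, and let $i$ maximize $\phi_i(v)$. The function $\phi_i-\inner\lambda\phi$ is $2G$-Lipschitz. So \eqref{eq:growth} gives, for all $u$,
\[
F_i(u)-F_i(v)\ge\frac{|u-v|^2}{4\beta}-2\alpha-2G|u-v|\ge-4\beta G^2-2\alpha .
\]
Since $F_i(v)\ge\Phi^\star$, the $i$th unit vector $\lambda^0$ satisfies $\Phi^\star-\Phi_d(\lambda^0)\le\delta$ with $\delta=4\beta G^2+\epsilon$.

Now suppose that $\Phi^\star-\Phi_d(\lambda^0)\le\delta$ for some $\delta>\epsilon$. We describe a phase that reaches the duality gap $\delta/2$. Run Algorithm~\ref{alg:main} with
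\[
u^0=\mathcal A(\lambda^0),\qquad r^2=16\beta(L+1)\Bigl(\frac\delta T+6\alpha\Bigr),\qquad U=QGr .
\]
In round $t$, obtain $(\lambda^t,u^t)$ by applying Lemma~\ref{lem:ls} to $\lambda^{t-1}$, $z^t$ and $u^{t-1}$. Reject the round if $|u^t-u^{t-1}|>r$. Summing the second inequality of \eqref{eq:ls} gives
\[
\sum_t|u^t-u^{t-1}|^2\le4\beta(\delta+6T\alpha)=\frac{Tr^2}{4(L+1)} .
\]
So at most $T/(4(L+1))$ rounds are rejected. Let $\hat\lambda$ be the $\lambda^t$ with the largest value $\Phi(u^t,\lambda^t)$. By the first inequality of \eqref{eq:ls}, $\max_t\Phi(u^t,z^t)\le\Phi_d(\hat\lambda)+4\alpha$. Theorem~\ref{thm:basic} with $\Gamma_T=1$ now gives
\[
\Phi_p(\hat u)-\Phi_d(\hat\lambda)\le4\alpha+C\Lambda^{11/2}\biggl(\frac{G\sqrt{\beta\delta}}{T^{3/2}}+\frac{G\sqrt{\alpha\beta}}T\biggr).
\]
We have $4\alpha\le\delta/4$. Hence the right side is at most $\delta/2$ for some
$T=\tO\bigl(1+(\beta G^2/\delta)^{1/3}+G\sqrt{\alpha\beta}/\delta\bigr)$.
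Repeat with $\hat\lambda$ and $\delta/2$ in place of $\lambda^0$ and $\delta$. After $\mathcal O(\ln(2+\kappa))$ phases the gap is at most $\epsilon$.
\end{proof}

\begin{remark}
For \eqref{eq:prox} one can take $G=\max_i(|\nabla f_i(x)|+L_i)$, where $L_i$ is a Lipschitz constant of $g_i$, and the ADMM solver of \citet{FanTangYang2026} can serve as $\mathcal A$. Our accuracy measure is the duality gap of the subproblem. We do not claim the same count for the residual in their stopping criterion.
\end{remark}

\section{Lower bounds}\label{sec:lower}
This section shows that the rates cannot be improved, apart from logarithms. Now $T\ge1$ is any integer, and methods may be randomized. The bounds hold even if $\phi$ is given to the method in full. An instance with fewer than $m$ objectives is padded by repeating one of them. We first record that a method cannot use parts of the domain that it has not seen.

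\begin{lemma}\label{lem:hull}
Consider a method whose error is finite on every instance with the given parameters. Run it on an instance with $\dom h=\conv\{v_1,\dots,v_N\}$. Almost surely, for every $S\subseteq[N]$, if all answers lie in $C_S=\conv\{v_j:j\in S\}$, then so does the output.
\end{lemma}
\begin{proof}
Fix a nonempty $S$, and restrict $h$ to $C_S$. This gives an instance with the same parameters. Let its solver copy the original answer whenever that answer lies in $C_S$, and return an exact minimizer otherwise. This solver satisfies \eqref{eq:solver}. With the same random choices, the two runs coincide if all original answers lie in $C_S$. On the restricted instance the output lies in $C_S$ almost surely, since the error is finite. There are finitely many $S$.
\end{proof}

\subsection{Bounded domains}

\begin{theorem}\label{thm:lp}
Let $1\le p\le\infty$, $n\ge4T$ and $m\ge8T$. For the $\ell_p$ norm, every weighted sum method making at most $T$ calls has worst-case error at least $\frac1{12}GD\,T^{-1+|1/p-1/2|}$, even if $\alpha=0$.
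\end{theorem}
\begin{proof}
By scaling we may take $G=1$ and $D=2$. Put $\nu=|1/p-1/2|$. Let $N$ be the power of two with $2T\le N<4T$, and let $H$ be a symmetric $N\times N$ Hadamard matrix. For $p\le2$ put $v_j=e_j$ and $\zeta_i=N^{\nu-1/2}He_i$. For $p>2$ put $v_j=N^{\nu-1/2}He_j$ and $\zeta_i=e_i$. In both cases $\norm{v_j}=\norm{\zeta_i}_*=1$ and $\inner{\zeta_i}{v_j}=N^{\nu-1/2}H_{ij}$.

Let $h$ be the indicator of $\conv\{v_j\}$, let $\bar v$ be the mean of the $v_j$, and take the objectives $\pm\inner{\zeta_i}{u-\bar v}$. Then $\Phi^\star=0$, and an exact solver can always return some $v_j$. By Lemma~\ref{lem:hull}, the output is $\sum_j\pi_jv_j$ for some $\pi\in\Delta_N$ with at most $N/2$ nonzero entries. Its value is
\[
N^{\nu-1/2}\norm{H(\pi-\boldsymbol1/N)}_\infty\ge N^{\nu-1/2}\,|\pi-\boldsymbol1/N|\ge\frac{N^{\nu-1}}{\sqrt2}\ge\frac{T^{\nu-1}}6 .\qedhere
\]
\end{proof}

For an arbitrary norm, let $\mathcal E_k$ be the infimum of the worst-case errors of weighted sum methods that make at most $k$ exact calls. The errors may decay very fast once $k$ is large compared with the dimension. The natural quantity to compare with the nondecreasing sequence $\Gamma_T$ is therefore the running maximum of $k\,\mathcal E_k$.

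\begin{theorem}\label{thm:norm}
For every norm and all $m\ge2T$,
\[
\frac{c\,GD\,\Gamma_T}{\ln^2(2T)}\le\max_{k\in[T]}k\,\mathcal E_k\le C\,GD\,\Gamma_T\ln^5(mT).
\]
The lower bound uses only affine objectives and an indicator function $h$.
\end{theorem}
\begin{proof}
For $k>32$ the upper bound follows from Theorem~\ref{thm:convex}. For $k\le32$ it suffices that any exact answer has error at most $2GD$.

For the lower bound take $G=1$ and $D=2$. By Proposition~\ref{prop:known}(ii), there are $N\le T$, vectors $v_1,\dots,v_N$ in the unit ball and $\zeta_1,\dots,\zeta_N$ in the dual ball such that the matrix $B=(\inner{\zeta_i}{v_j})$ satisfies
\[
d:=|\det B|^{1/N}\ge c\,\Gamma_T/\ln(2T).
\]
We may assume $d\ge1$, since $d=1$ is attained with $N=1$. Hadamard's inequality gives $d\le\sqrt N$.

Let $h$ be the indicator of $\conv\{\pm v_j\}$. For a point $b$ of $P=\conv\{\pm Be_j\}$, take the objectives $\pm(\inner{\zeta_i}u-b_i)$. Then $\Phi^\star=0$, and an exact solver can always return some $\pm v_j$. By Lemma~\ref{lem:hull}, the error after $k$ calls is at least the $\ell_\infty$ distance from $b$ to the set $P_k$ of convex combinations of $k$ of the points $\pm Be_j$.

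Put $\epsilon=d/(4N)\in[1/(4N),1]$. The simplex $\Delta_k$ has an $\epsilon$-net in $\ell_1$ of size at most $(3/\epsilon)^k$, and $|B_{ij}|\le1$. So $P_k$ has an $\epsilon$-net in $\ell_\infty$ of size at most $(6N/\epsilon)^k\le(24N^2)^k$. The $\epsilon$-neighborhood of $P_k$ thus has volume at most $(24N^2)^k(d/N)^N$. On the other hand, $P$ has volume $(2d)^N/N!\ge2^N(d/N)^N$. Hence some $b\in P$ lies outside the neighborhood whenever $k<k_0:=N/\log_2(24N^2)$.

If $k_0\ge2$, take $k=\lceil k_0/2\rceil$. This gives $k\,\mathcal E_k\ge d/(8\log_2(24N^2))$, as required. If $k_0<2$, then $N$ and $d$ are bounded by absolute constants. In that case it suffices that $\mathcal E_1\ge1$, which the same instance shows with $N=1$, $B=1$ and $b=0$.
\end{proof}

\subsection{Proximal subproblems}
The next theorem matches each term of Theorem~\ref{thm:strong}. Its first instance uses independent exponential shifts, a device taken from \citet{Loginov2026}.

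\begin{theorem}\label{thm:stronglow}
Let the norm be Euclidean and $m,n\ge9T$. On instances with $1/\beta$-strongly convex $h$ and solver tolerance $\alpha$, every weighted sum method making at most $T$ calls has worst-case error at least
\[
\max\biggl\{\frac{\beta G^2}{729\,T^3},\ \frac{G\sqrt{\alpha\beta/2}}{T},\ \alpha\biggr\}.
\]
\end{theorem}
\begin{proof}
For the first term let $N=9T$. By scaling we may take $G=1$ and $\beta=N^2$. Let $\phi_j(u)=u_j$ for $j\in[N]$, and let $h(u)=\inner wu+|u|^2/(2\beta)$ with domain $\Delta_N$. Here $w_1=0$, and $w_2,\dots,w_N$ are independent exponential variables with rate $N$. The exact answer to $\lambda$ is $u_j=\beta(\nu-\lambda_j-w_j)_+$, where $\nu$ is determined by $\sum_ju_j=1$. Since $u_j\le1$, we have $\nu\le\lambda_j+w_j+1/\beta$ for all $j$.

Call $j$ \emph{seen} if $j=1$ or if $u_j>0$ in some answer so far. After each call, reveal $\nu$ and all seen $w_j$. These data determine all answers and all permitted evaluations. The only constraints they place on an unseen $w_j$ are the lower bounds $w_j\ge\nu-\lambda_j$ from past calls. Conditionally on them, the unseen $w_j$ are therefore independent shifted exponential variables with rate $N$.

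At the next call, let $\nu_0$ be the least value of $\lambda_j+w_j$ over unseen $j$. An index can become seen only if $\lambda_j+w_j<\nu_0+1/\beta$. Condition also on $\nu_0$ and on the index attaining it. By lack of memory, each other unseen index meets this condition with probability at most $N/\beta=1/N$. So a call adds at most two seen indices in expectation, and the final set $S$ of seen indices has $\E|S|\le1+2T\le N/3$.

By Lemma~\ref{lem:hull} the output is supported on $S$, so its value is at least $1/|S|+1/(2\beta N)$. The barycenter has expected value at most $2/N+1/(2\beta N)$. By Jensen's inequality, the error averaged over $w$ is at least $3/N-2/N=\beta G^2/N^3$.

For the second term let $N=2T$ and $\rho=\sqrt{2\alpha\beta}$. Take $\phi_j(u)=Gu_j$ and $h(u)=|u|^2/(2\beta)$ with domain $\rho\Delta_N$. As $0\le h\le\alpha$ there, the vertex $\rho e_j$ with the least $\lambda_j$ is an $\alpha$-solution for $\lambda$. Let the solver return it. By Lemma~\ref{lem:hull}, the output has at most $T$ nonzero entries. The barycenter minimizes $h$, so the error is at least $G\rho/T-G\rho/N=G\sqrt{\alpha\beta/2}/T$.

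For the third term take $\phi=0$ and $h(u)=(u-\rho)^2/(2\beta)$ on the segment $[0,\rho]$, and let the solver always return $0$. By Lemma~\ref{lem:hull} the output is $0$, whose error is $\alpha$.
\end{proof}

\begin{remark}
These instances can be put in the form \eqref{eq:prox} with the feasible center $x=0$. The third already has this form, up to a constant. In the first two, add the origin as a vertex of the domain, and add to $h$ the term $2(1-\sum_ju_j)$ or $2(G+\rho/\beta)(\rho-\sum_ju_j)$, respectively. Moving any missing mass to the first coordinate, or respectively to the coordinate of any returned vertex, then lowers every objective. So the answers and the lower bounds are unchanged.
\end{remark}

\section{Conclusion}\label{sec:concl}
We determined, up to logarithmic factors, how many weighted sum problems must be solved to minimize the maximum of many convex Lipschitz objectives. The answer is $GD/\epsilon$ in Euclidean space, and in other norms it is governed by the constant $\Gamma_T$. For the subproblem of the multiobjective proximal gradient method, we found the optimal tradeoff between the number of solves and their accuracy. In each case convexity of the individual objectives gives more than the regularity of the dual function suggests.

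Several questions remain. The exact logarithmic factors are unknown, and a practical method would need a much cheaper rule for the weights. Our lower bounds also treat the solver as a black box, so they say nothing about methods that use the individual proximal operators directly.

\end{document}
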